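\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\uL}{\underline{L}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the Linearized ADMM\\ in Federated Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
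\texttt{FedMC-ADMM} is a method of Hytla, Nghia, Phan and Rice for completing a matrix whose rows are held by many clients, only some of whom work in each round. We give a short proof of its two guarantees: limit points are almost surely stationary, and $\mathcal O(\epsilon^{-2})$ rounds produce an $\epsilon$-stationary point. We add the squared error of each multiplier to the augmented Lagrangian. One application of the Cauchy--Schwarz inequality then shows that every active client lowers this potential, and the same inequality bounds the stationarity residual. The argument needs no lagged iterates and no supermartingale theorem. It allows a smaller penalty parameter, independent of the sampling probabilities, and gives a smaller complexity constant. The original hypotheses need some corrections, which we state and justify.
\end{abstract}

\section{Introduction}

A recommendation system predicts missing ratings by fitting a low-rank product $UV$ to the known ones. In federated matrix completion (MC), the users are divided among $p$ clients. Client $i$ keeps its ratings and its factor $U_i\in\R^{m_i\times r}$ private, and a server maintains the common factor $V\in\R^{r\times n}$. With $\bU=[U_1;\dots;U_p]$, the task is to minimize
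\begin{equation}\label{model}
\Phi(\bU,V):=\frac1p\sum_{i=1}^p\big[f_i(U_i,V)+g_i(U_i)\big]+g(V),
\qquad g_i:=R_i+\mathcal I_{\cU_i},\quad g:=R+\mathcal I_{\cV}.
\end{equation}
Here the losses $f_i$ are continuously differentiable, $R_i$ and $R$ are regularizers, and $\mathcal I_{\cU_i}$, $\mathcal I_\cV$ are the indicator functions of the constraint sets.

Hytla, Nghia, Phan and Rice \cite{HNPR} introduced \texttt{FedMC-ADMM} for this problem. It is an alternating direction method of multipliers (ADMM) in which randomly chosen clients take $N$ linearized steps in each of two blocks. Their main results are almost sure subsequential convergence \cite[Theorem 4.7]{HNPR} and an $\mathcal O(\epsilon^{-2})$ bound on the number of rounds \cite[Theorem 4.8]{HNPR}.

We derive both results from one deterministic estimate about one client in one round (Lemma~\ref{lem:client}). If the local subproblems were solved exactly, each multiplier would be a negative local gradient. We add the squared error in this identity to the augmented Lagrangian. An active client then gains a sum of squares $D$, and its dual step gives back at most $\theta D$, where $\theta<1$. All residuals of that client are $\mathcal O(\sqrt D)$. The gains have a bounded sum whichever clients are chosen, and the sampling only costs a factor $1/p_{\min}$ at the end, where $p_{\min}$ is the least participation probability.

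The theorems of \cite{HNPR} cannot be taken literally. One printed hypothesis is never satisfied, and the penalty condition has a minimum where a maximum is needed. We prove all their conclusions under assumptions implied by those that the original proof uses. Section~\ref{sec:compare} gives the exact comparison, including the constants.

\section{Related Work}

The only earlier proof of these theorems that we know is the one in \cite{HNPR}. It expresses each multiplier, by induction, through the inner iterates of the client's previous active round. The resulting descent inequality links two rounds and charges idle clients for their old steps. These charges are absorbed only in expectation, which forces a penalty of order $1/p_{\min}$. The supermartingale convergence theorem is then applied, and consensus, limit points and the rate each receive a further argument.

Several of our ingredients are known. Hong, Luo and Razaviyayn \cite{HLR} analyze nonconvex consensus ADMM by bounding dual steps by primal steps, and bounding the augmented Lagrangian from below by the objective. Mairal \cite{Mairal} studies methods that minimize an average of majorants, refreshed one at a time. The plan of proving descent surely and using the sampling afterwards is that of Latafat, Themelis and Patrinos \cite{LTP}, whose potential is the augmented Lagrangian with the multiplier equal to the negative gradient. See also \cite{FedDR,WMA} for randomized Douglas--Rachford splitting and ADMM. Adding a squared gradient-estimation error to a potential is familiar from error feedback \cite{EF21}.

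The multiplier error that we use is the usual measure of local accuracy in inexact federated methods. Zhou and Li \cite{ZL} keep it below a geometrically decreasing tolerance, and add the tolerance to the Lagrangian. \texttt{FedAPM} \cite{FedAPM} uses such tolerances with private and shared blocks, and Dai, Pan and Yan \cite{DPY} impose a relative-error test. Those results do not cover \texttt{FedMC-ADMM}, which stops after $N$ steps without any test. Our contribution is Lemma~\ref{lem:client}, which shows that the actual error can be carried in the potential, because the local steps pay for it.

\section{Notations and Preliminaries}

Matrices carry the Frobenius inner product and norm, and $[p]:=\{1,\dots,p\}$. A function is \emph{$\ell$-smooth} on a set if its gradient is $\ell$-Lipschitz there. We write $\partial$ for the limiting subdifferential, which is the usual one for convex functions. A point $x$ is \emph{stationary} for $\Phi$ if $0\in\partial\Phi(x)$. We use only the following textbook facts.

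\begin{lemma}\label{lem:basic}
Let $h$ be continuously differentiable.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $h$ is $\ell$-smooth on the segment $[x,z]$, then $h(z)\le h(x)+\langle\nabla h(x),z-x\rangle+\frac\ell2\|z-x\|^2$.
\item If, in addition, $\varphi$ is proper and convex and $-\nabla h(x)-\ell(z-x)\in\partial\varphi(z)$, then
\[
(h+\varphi)(z)\le(h+\varphi)(x)-\tfrac\ell2\|z-x\|^2.
\]
\item If $H(x)=h(x)+\sum_j\varphi_j(x_j)$ with each $\varphi_j$ proper and lower semicontinuous (l.s.c.), then $\partial H(x)=\nabla h(x)+\prod_j\partial\varphi_j(x_j)$. If the $\varphi_j$ are also convex, the graph of $\partial H$ is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), see \cite[Lemma 1.2.3]{Nesterov}. Adding the subgradient inequality for $\varphi$ gives (b). The formula in (c) is \cite[Exercise 8.8 and Proposition 10.5]{RW}. The graph is closed because the subgradient inequality of an l.s.c.\ function passes to limits.
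\end{proof}

The set of clients active in round $k$ is $S_k\subseteq[p]$, and $\cF_k$ is the $\sigma$-algebra generated by $S_0,\dots,S_{k-1}$.

\section{Algorithm Description and Convergence Analysis}

\subsection{Algorithm Description}

Client $i$ holds a copy $W_i$ of $V$ and a multiplier $Y_i$ for the constraint $W_i=V$. For a penalty parameter $\beta>0$, put $\rho:=p\beta$ and
\[
\cL_i(U_i,W_i,V,Y_i):=\frac1p\big[f_i(U_i,W_i)+g_i(U_i)\big]+\langle Y_i,W_i-V\rangle+\frac\beta2\|W_i-V\|^2 .
\]
The augmented Lagrangian is $\cL:=\sum_i\cL_i+g(V)$, and $\cL^k$ denotes its value at the $k$-th iterate.

\begin{algo}[\texttt{FedMC-ADMM} \cite{HNPR}]\label{alg}
Given $(\bU^0,V^0)$ and $N\ge1$, set $W_i^0=V^0$ and $Y_i^0=-\frac1p\nabla_Vf_i(U_i^0,V^0)$. Round $k=0,1,\dots$ has two stages.
\begin{enumerate}
\item Each client $i\in S_k$ starts from $U_i^{k,0}=U_i^k$ and $W_i^{k,0}=W_i^k$. It computes first $U_i^{k+1}:=U_i^{k,N}$, then $W_i^{k+1}:=W_i^{k,N}$, and then $Y_i^{k+1}$, where for $l\in[N]$
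\begin{align}
U_i^{k,l}&=\argmin_U\ \langle\nabla_Uf_i(U_i^{k,l-1},W_i^k),U\rangle+\frac{L_{W_i^k}}2\|U-U_i^{k,l-1}\|^2+g_i(U),\label{Ustep}\\
W_i^{k,l}&=\frac{L_{U_i^{k+1}}W_i^{k,l-1}+\rho V^k-\nabla_Vf_i(U_i^{k+1},W_i^{k,l-1})-pY_i^k}{L_{U_i^{k+1}}+\rho},\label{Wstep}\\
Y_i^{k+1}&=Y_i^k+\beta(W_i^{k+1}-V^k).\label{Ystep}
\end{align}
The other clients keep their values of $U_i$, $W_i$ and $Y_i$.
\item The server sets $V^{k+1}=\argmin_V\ \sum_i\cL_i(U_i^{k+1},W_i^{k+1},V,Y_i^{k+1})+g(V)$.
\end{enumerate}
\end{algo}

The numbers $L_{W_i^k}$ and $L_{U_i^{k+1}}$ are the smoothness constants of Assumption~\ref{ass:basic} below. To state the results as in \cite{HNPR}, we adopt two of its conventions. First, for $i\notin S_k$ and $0\le l\le N$ we set $U_i^{k,l}:=U_i^k$ and $W_i^{k,l}:=W_i^{k-1,l}$, where $W_i^{-1,l}:=W_i^0$. Second, $\bar U_i^{k,1}$ is the right side of \eqref{Ustep} for $l=1$, whether or not $i$ is active. It is $\cF_k$-measurable, and it equals $U_i^{k,1}$ when $i\in S_k$.

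\subsection{Convergence Analysis}

The following two assumptions and condition \eqref{theta} are in force throughout this subsection.

\begin{assumption}\label{ass:basic}
Let $\cW$ be a convex set that contains $\cV$ and all the $W_i^{k,l}$, for instance $\R^{r\times n}$.
\begin{enumerate}[label={\rm(\alph*)}]
\item The functions $g_i$ and $g$ are l.s.c.\ and convex, and $\Phi(\bU^0,V^0)<\infty$. There is $\alpha\in\R$ such that $\max\{\cL^k,\Phi(\bU^k,V^k)\}\ge\alpha$ for all $k$.
\item For $U\in\cU_i$ and $V\in\cW$, the function $f_i(\cdot,V)$ is $L_V$-smooth on $\cU_i$, and $f_i(U,\cdot)$ is $L_U$-smooth on $\cW$.
\item For $V\in\cW$, the map $\nabla_Vf_i(\cdot,V)$ is $L$-Lipschitz on $\cU_i$.
\item There are constants with $0<L_{U_i^k}\le\bar L_U$ and $0<\uL_V\le L_{W_i^k}\le\bar L_V$ for all $i$ and $k$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:sampling}
There is $p_{\min}>0$ such that $\mathbb P(i\in S_k\mid\cF_k)\ge p_{\min}$ for all $i$ and $k$.
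\end{assumption}

In (a), $\alpha$ may be any lower bound for $\Phi$, or any lower bound for $\cL$ along the iterates. The penalty must be large enough that
\begin{equation}\label{theta}
\theta:=\frac1\rho\left(8\bar L_U+\frac{2NL^2}{\uL_V}+\frac{2N\bar L_U^2}{\rho}\right)<1 .
\end{equation}
In particular, $\rho>8\bar L_U$. The first lemma converts bounds for active clients into bounds for all clients.

\begin{lemma}\label{lem:sampling}
Let $X,D\ge0$ be random variables. If $X$ is $\cF_k$-measurable and $X\le D$ whenever $i\in S_k$, then $p_{\min}\E X\le\E D$.
\end{lemma}

\begin{proof}
We have $p_{\min}\E X\le\E[X\,\mathbb P(i\in S_k\mid\cF_k)]=\E[X\mathbf 1_{i\in S_k}]\le\E D$.
\end{proof}

Define the \emph{multiplier error} and the \emph{potential} of client $i$ by
\[
e_i^k:=pY_i^k+\nabla_Vf_i(U_i^k,W_i^k),\qquad
\Psi_i^k(V):=p\,\cL_i(U_i^k,W_i^k,V,Y_i^k)+\frac{\|e_i^k\|^2}{8\bar L_U}.
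\]
Its \emph{gain} is $D_i^k:=0$ if $i\notin S_k$, and otherwise
\[
D_i^k:=\frac{\|e_i^k\|^2}{8\bar L_U}+\frac{L_{W_i^k}}2\sum_{l=1}^N\|U_i^{k,l}-U_i^{k,l-1}\|^2+\frac\rho2\sum_{l=1}^N\|W_i^{k,l}-W_i^{k,l-1}\|^2 .
\]
Stationarity is measured by the $\cF_k$-measurable residuals
\begin{align*}
\xi_i^k&:=\nabla_Uf_i(\bar U_i^{k,1},V^k)-\nabla_Uf_i(U_i^k,W_i^k)-L_{W_i^k}(\bar U_i^{k,1}-U_i^k),\\
\eta_i^k&:=\nabla_Vf_i(\bar U_i^{k,1},V^k)+pY_i^k+\rho(W_i^k-V^k).
\end{align*}
Indeed, the optimality conditions for $\bar U_i^{k,1}$ and $V^k$, together with Lemma~\ref{lem:basic}(c), say that
\begin{equation}\label{subgrad}
\frac1p\Big(\xi_1^k,\dots,\xi_p^k,\ \sum_{i=1}^p\eta_i^k\Big)\in\partial\Phi(\bar\bU^{k,1},V^k)\qquad(k\ge1).
\end{equation}

The next lemma is the main step.

\begin{lemma}[One client, one round]\label{lem:client}
If $i\in S_k$, then
\[
\Psi_i^{k+1}(V^k)\le\Psi_i^k(V^k)-(1-\theta)D_i^k,\qquad
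\rho\|W_i^k-V^k\|^2\le9D_i^k,\qquad
\|\eta_i^k\|^2\le25\rho D_i^k .
\]
\end{lemma}

\begin{proof}
Write $u_l=U_i^{k,l}$, $w_l=W_i^{k,l}$, $v=V^k$, $y=pY_i^k$, $a=L_{U_i^{k+1}}$, $G=\nabla_Vf_i$ and $D=D_i^k$. Then \eqref{Wstep} reads
\begin{equation}\label{identity}
y+\rho(w_l-v)=-G(u_N,w_{l-1})-a(w_l-w_{l-1})\qquad(l\in[N]).
\end{equation}

We follow $p\cL_i$ through the round. By Lemma~\ref{lem:basic}(b), each step \eqref{Ustep} lowers it by at least $\frac12L_{W_i^k}\|u_l-u_{l-1}\|^2$. Each step \eqref{Wstep} is a gradient step of size $1/(a+\rho)$ on the $(a+\rho)$-smooth function $p\cL_i(u_N,\cdot,v,Y_i^k)$, so it lowers $p\cL_i$ by at least $\frac{a+\rho}2\|w_l-w_{l-1}\|^2$. The step \eqref{Ystep} raises it by $\rho\|w_N-v\|^2$. For $l=N$ the left side of \eqref{identity} is $pY_i^{k+1}$, so $\|e_i^{k+1}\|\le2a\|w_N-w_{N-1}\|$. The new error term $\|e_i^{k+1}\|^2/(8\bar L_U)$ is therefore at most $\frac a2\|w_N-w_{N-1}\|^2$. In total,
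\begin{equation}\label{balance}
\Psi_i^{k+1}(v)\le\Psi_i^k(v)-D+\rho\|w_N-v\|^2 .
\end{equation}

Now substitute $y=e_i^k-G(u_0,w_0)$ in \eqref{identity}, and apply the Lipschitz bounds for $G$ from $(u_0,w_0)$ to $(u_N,w_0)$ and from there to $(u_N,w_{l-1})$. For every $l\in[N]$ we obtain
\begin{equation}\label{key}
\rho\|w_l-v\|\le\Lambda:=\|e_i^k\|+L\sum_{j=1}^N\|u_j-u_{j-1}\|+\bar L_U\sum_{j=1}^N\|w_j-w_{j-1}\|\le\sqrt{\theta\rho D}.
\end{equation}
The last step is the Cauchy--Schwarz inequality against the $2N+1$ squares that make up $D$; this is where the expression \eqref{theta} comes from.

Taking $l=N$ in \eqref{key} gives $\rho\|w_N-v\|^2\le\theta D$, so \eqref{balance} yields the first claim. Taking $l=1$ gives the second:
\[
\rho\|w_0-v\|\le\Lambda+\rho\|w_1-w_0\|\le(1+\sqrt2)\sqrt{\rho D}\le3\sqrt{\rho D}.
\]
Finally, $\eta_i^k=e_i^k+[G(u_1,v)-G(u_0,v)]+[G(u_0,v)-G(u_0,w_0)]+\rho(w_0-v)$, and hence
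\[
\|\eta_i^k\|\le\Lambda+(\bar L_U+\rho)\|w_0-v\|\le\big(1+\tfrac98\cdot3\big)\sqrt{\rho D}\le5\sqrt{\rho D}.\qedhere
\]
\end{proof}

Summing the first claim bounds the total gain, with no use of probability.

\begin{lemma}\label{lem:sum}
We have $\displaystyle\sum_{k=0}^\infty\frac1p\sum_{i=1}^pD_i^k\le\frac{\cL^0-\alpha}{1-\theta}$.
\end{lemma}

\begin{proof}
Let $\Psi^k:=\frac1p\sum_i\Psi_i^k+g$. The point $V^{k+1}$ minimizes $\Psi^{k+1}$, and $\Psi_i^{k+1}=\Psi_i^k$ for idle clients. By Lemma~\ref{lem:client},
\[
\Psi^{k+1}(V^{k+1})\le\Psi^{k+1}(V^k)\le\Psi^k(V^k)-\frac{1-\theta}p\sum_{i=1}^pD_i^k .
\]
Since $e_i^0=0$, we have $\Psi^0(V^0)=\cL^0$. It remains to check that $\Psi^k(V^k)\ge\alpha$. Clearly $\Psi^k(V^k)\ge\cL^k$. Also $\Psi^k(V^k)\ge\Phi(\bU^k,V^k)$, because with $s=W_i^k-V^k$, Lemma~\ref{lem:basic}(a) gives
\[
\Psi_i^k(V^k)-f_i(U_i^k,V^k)-g_i(U_i^k)\ge\frac{\|e_i^k\|^2}{8\bar L_U}+\langle e_i^k,s\rangle+\frac{\rho-\bar L_U}2\|s\|^2\ge\frac{\rho-5\bar L_U}2\|s\|^2\ge0.\qedhere
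\]
\end{proof}

Both theorems now follow.

\begin{theorem}[Almost sure subsequential convergence]\label{thm:as}
Under Assumptions~\ref{ass:basic} and~\ref{ass:sampling} and condition \eqref{theta}, the iterates of Algorithm~\ref{alg} almost surely have the following properties.
\begin{enumerate}[label={\rm(\alph*)}]
\item The quantities $\sum_{i,l}\|U_i^{k,l}-U_i^{k,l-1}\|^2$, $\sum_{i,l}\|W_i^{k,l}-W_i^{k,l-1}\|^2$, $\|V^{k+1}-V^k\|^2$ and $\sum_i\|W_i^k-V^k\|^2$ are summable over $k$.
\item Every limit point of $(\bU^k,V^k)$ is stationary for $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
When $i\in S_k$, each of the $\cF_k$-measurable quantities
\begin{equation}\label{three}
\|W_i^k-V^k\|^2,\qquad\|\eta_i^k\|^2,\qquad\|\bar U_i^{k,1}-U_i^k\|^2
\end{equation}
is at most a constant times $D_i^k$. By Lemmas~\ref{lem:sampling} and~\ref{lem:sum}, their sums over $k$ have finite expectation, and so are almost surely finite.

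(a) The fourth sequence is covered by \eqref{three}, and the first is at most $2\sum_iD_i^k/\uL_V$. An idle client repeats its last $W$-increments, so $t_k:=\E\sum_l\|W_i^{k,l}-W_i^{k,l-1}\|^2$ satisfies $t_k\le\frac2\rho\E D_i^k+(1-p_{\min})t_{k-1}$. Hence $\sum_kt_k<\infty$, which covers the second sequence. The third follows from
\[
\|V^{k+1}-V^k\|\le\|V^{k+1}-W_1^{k+1}\|+\sum_{l=1}^N\|W_1^{k,l}-W_1^{k,l-1}\|+\|W_1^k-V^k\|.
\]

(b) Fix an outcome for which the quantities \eqref{three} tend to $0$, and let $(\bU^k,V^k)\to(\bU^*,V^*)$ along a subsequence. Along it, $\bar U_i^{k,1}\to U_i^*$, $W_i^k\to V^*$ and $\eta_i^k\to0$. Also $\xi_i^k\to0$, since $\nabla_Uf_i$ is continuous and $L_{W_i^k}\le\bar L_V$. The graph of $\partial\Phi$ is closed, so \eqref{subgrad} gives $0\in\partial\Phi(\bU^*,V^*)$.
\end{proof}

\begin{theorem}[Round complexity]\label{thm:rate}
In the setting of Theorem~\ref{thm:as}, suppose also that $\nabla_Uf_i(U,\cdot)$ is $\kappa$-Lipschitz on $\cW$ for all $i$ and all $U\in\cU_i$. Then, for every $K\ge1$,
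\[
\frac1K\sum_{k=1}^K\E\dist\big(0,\partial\Phi(\bar\bU^{k,1},V^k)\big)^2\le\frac{C_*(\cL^0-\alpha)}K,
\qquad
C_*:=\frac{25\rho+10\bar L_V/p+45\kappa^2/(p\rho)}{(1-\theta)\,p_{\min}} .
\]
In particular, if $K\ge C_*(\cL^0-\alpha)/\epsilon^2$ and $k$ is drawn independently and uniformly from $[K]$, then $\E\dist(0,\partial\Phi(\bar\bU^{k,1},V^k))^2\le\epsilon^2$.
\end{theorem}

\begin{proof}
Put $X_i^k:=\frac1p\|\xi_i^k\|^2+\|\eta_i^k\|^2$. By \eqref{subgrad}, the $k$-th squared distance is at most $\frac1p\sum_iX_i^k$. For $i\in S_k$, Lemma~\ref{lem:client} and the inequality $(s+t)^2\le\frac54s^2+5t^2$ give
\[
\|\xi_i^k\|^2\le\big(2L_{W_i^k}\|U_i^{k,1}-U_i^k\|+\kappa\|W_i^k-V^k\|\big)^2\le\big(10\bar L_V+45\kappa^2/\rho\big)D_i^k ,
\]
and therefore $X_i^k\le(1-\theta)p_{\min}C_*D_i^k$. By Lemma~\ref{lem:sampling}, $\E X_i^k\le(1-\theta)C_*\E D_i^k$. Sum over $i$ and $k$ and apply Lemma~\ref{lem:sum}.
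\end{proof}

\section{Comparison with the Original Statements}\label{sec:compare}

The proofs are now complete. This section checks that Theorems~\ref{thm:as} and~\ref{thm:rate} contain Theorems 4.7 and 4.8 of \cite{HNPR}, once the hypotheses there are corrected.

\subsection{The penalty parameter and the constant}

The proof in \cite{HNPR} also assumes that $L_{U_i^k}\ge\uL_U>0$, and it uses both inequalities in
\begin{equation}\label{old}
\rho>\max\left\{\frac{8NL^2}{\uL_V},\ \frac{8(8+N)\bar L_U^2}{p_{\min}\uL_U}\right\}.
\end{equation}
The second gives $\rho>8(8+N)\bar L_U\ge72\uL_U$. Since $(8+N)^2\ge32N$, we get $\theta<\frac19+\frac14+\frac1{1024}<\frac38$. So \eqref{old} implies \eqref{theta}.

In our notation, the constant of \cite[Theorem 4.8]{HNPR} is $C=(T_1+T_2)/(p_{\min}p\rho)$, where
\begin{align*}
T_1&=\frac{4\big(N\rho^2+4(8+N)\bar L_U^2\big)\big(3p(\bar L_U^2+\rho)^2+2\kappa^2\big)+24p_{\min}p\rho^2\bar L_U^2}{p_{\min}\rho\uL_U-8(8+N)\bar L_U^2}
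\ge\frac{4N\rho\,(3p\rho^2+2\kappa^2)}{p_{\min}\uL_U},\\
T_2&=\frac{6pL^2\big(8N(\bar L_U^2+\rho)^2+\rho^2\big)+32NL^2\kappa^2+16\rho^2\bar L_V^2}{\rho\uL_V-8NL^2}\ge16\rho\bar L_V .
\end{align*}
Using $\theta<\frac38$ and $\rho>72\uL_U$, we find
\[
p_{\min}C_*\le40\rho+\frac{16\bar L_V}p+\frac{72\kappa^2}{p\rho}
<864\rho+\frac{16\bar L_V}p+\frac{576\kappa^2}{p\rho}\le p_{\min}C .
\]
Thus $C_*<C$ whenever \eqref{old} holds. Moreover, with the other data fixed, \eqref{old} and the bound on $T_1$ make $C$ at least of order $p_{\min}^{-4}$. Condition \eqref{theta} does not involve $p_{\min}$, and for a fixed penalty $C_*$ is of order $p_{\min}^{-1}$.

\subsection{The hypotheses}

Assumption 4.2(a) of \cite{HNPR} requires the infimum $\alpha$ of $\cL$ over all variables, multipliers included, to be finite. This never holds, since $\cL$ is a nonconstant affine function of $Y_i$ when $W_i\ne V$. The bound is used there only along the iterates, and Assumption~\ref{ass:basic}(a) covers that reading.

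Three other conditions are used in the proof in \cite{HNPR} but differ from what is printed. The examples below show that our theorems would be false with the printed versions. In all of them the variables are scalars, $p=N=1$, the client is always active, $R_1=0$, $L_U=L_V=1$ and $L=\frac18$. The two entries in \eqref{old} are then $\frac18$ and $72$.

\begin{example}[The maximum in \eqref{old} is printed as a minimum]
Let $f_1=\frac12(u^2-v^2)$, $R=\frac34v^2$, $\cU_1=\R$, $\cV=[-2,2]$, $\beta=\frac12$ and $(U^0,V^0)=(0,1)$. Then $U^k=0$ and $W^0=W^1=1$. While the constraint is inactive,
\[
Y^{k+1}=2W^k-W^{k+1},\qquad V^{k+1}=W^k-\tfrac14W^{k+1},\qquad W^{k+2}=\tfrac{23}{12}W^{k+1}-W^k .
\]
So $W^k=\sqrt{48/47}\,\cos((k-\frac12)\phi)$ with $\cos\phi=\frac{23}{24}$, and the constraint never becomes active. The iterates, and hence the $\cL^k$, are bounded. The sequence $(V^k)_{k\ge1}$ is a nonzero sinusoid, so it has a nonzero limit point. But the only stationary point of $\Phi=\frac12u^2+\frac14v^2+\mathcal I_\cV(v)$ is the origin.
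\end{example}

\begin{example}[Smoothness is printed on $\cV$ only]
The copies $W_i^{k,l}$ can leave $\cV$, and \cite{HNPR} applies the Lipschitz bounds at these points. Let $f_1=\frac12u^2-\frac{999}2\min\{v,0\}^2$, $R=99v$, $\cU_1=\R$, $\cV=[0,1]$, $\beta=99$ and $(U^0,V^0)=(0,1)$. Then $\Phi\ge0$, and $f_1(u,\cdot)$ is constant on $\cV$. One finds $V^1=V^2=0$, $W^2=\frac1{100}$ and $W^3<0$. By induction, for $k\ge3$,
\[
V^k=0,\qquad Y^k=99\sum_{j=2}^kW^j\ge198\,W^k,\qquad W^{k+1}=10W^k-\tfrac1{100}Y^k\le2W^k .
\]
Hence $|W^k-V^k|\to\infty$.
\end{example}

\begin{example}[Convexity of $\cU_i$ is not printed]
Let $f_1=\frac12(u^2+v^2)$, $R=0$, $\cV=\R$ and $\cU_1=\{-1,1\}$. Both points of $\cU_1$ solve \eqref{Ustep}. So $U^k$ may alternate between them, and its squared increments are then not summable.
\end{example}

Closed constraint sets are taken for granted, here as in \cite{HNPR}, so that the subproblems have solutions. That paper also tacitly uses convexity of $\cV$ and a feasible starting point. These two conditions can be removed.

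\begin{remark}[Nonconvex $g$]
Both theorems hold if $g$ is only proper and l.s.c., provided that the server's minimizers exist and are selected by a fixed rule. Convexity of $g$ was used only to pass to the limit in $\nu^k:=\sum_i[Y_i^k+\beta(W_i^k-V^k)]\in\partial g(V^k)$ in Theorem~\ref{thm:as}(b). There $\nu^k\to\nu^*:=-\frac1p\sum_i\nabla_Vf_i(U_i^*,V^*)$ along the subsequence, because $\eta_i^k\to0$. Minimality of $V^k$ means that
\[
g(V)\ge g(V^k)+\langle\nu^k,V-V^k\rangle-\tfrac\rho2\|V-V^k\|^2\qquad\text{for all }V.
\]
By lower semicontinuity the same inequality holds at $(V^*,\nu^*)$, so $\nu^*\in\partial g(V^*)$.
\end{remark}

\begin{remark}[Infeasible start]
If $\Phi(\bU^0,V^0)=\infty$, then $\cL^0=\infty$ and Theorem~\ref{thm:rate} is trivial. Theorem~\ref{thm:as} remains true. Its proof needs only a finite initial potential, and the potential is finite once every client has been active. This almost surely happens in finitely many rounds. Condition on each of the countably many histories up to that time, and start the proof there.
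\end{remark}

\section{Conclusion}

Once the squared multiplier errors are added to the augmented Lagrangian, \texttt{FedMC-ADMM} is a descent method for every choice of active clients. The single estimate \eqref{key} controls the dual step, the consensus error and the stationarity residual. Almost sure subsequential convergence and the $\mathcal O(\epsilon^{-2})$ round complexity then follow by summation. As in \cite{HNPR}, the bounds on the smoothness constants along the iterates are assumed rather than proved.

\end{document}
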